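# M-FUNCTION COMPLEMENTARITY PROBLEMS ON A BOX TAKE $n^{3/2+o(1)}$ PRINCIPAL SYSTEMS WHEN THE SOLVER IS CONFINED TO THE BOX

Claude

*Autonomous unpublished manuscript*

The complementarity problem with lower and upper bounds is considered for a continuous M-function of $n$ variables defined on a box. The function is accessible only through cycles. In a cycle some variables are fixed at bounds and the remaining equations are solved, provided they have a solution in the box. It is shown that $\Omega((n/\log n)^{3/2})$ cycles are necessary in the worst case, even with randomization, so that Tamir's linear bound for lower bounds alone does not extend. An algorithm using $O(n^{3/2}\log n)$ cycles, with exponential bookkeeping between them, shows that the exponent is exact.

## 1. Introduction

Let $B=\{x\in\mathbf R^n: a\le x\le b\}$, where $a_i<b_i$ for all $i$, and let $f:B\to\mathbf R^n$. The complementarity problem on $B$ asks for $x\in B$ such that

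$$f_i(x)\ge 0\quad\text{whenever } x_i<b_i, \tag{1}$$

$$f_i(x)\le 0\quad\text{whenever } x_i>a_i. \tag{2}$$

Tamir [11], extending an algorithm of Chandrasekaran [2], solved the corresponding problem on $\mathbf R^n_+$ for continuous Z-functions in at most $n$ cycles. Each cycle fixes some variables at zero and either solves the remaining equations in $\mathbf R^n_+$ or finds that they have no solution there. He observed that for M-functions any equation solver will do. We ask whether a linear number of cycles still suffices when upper bounds are present.

Accordingly, a *cycle* consists of choosing a partition $(L,J,U)$ of the indices and submitting the principal system

$$x_L=a_L,\qquad x_U=b_U,\qquad f_J(x)=0,\qquad x\in B. \tag{3}$$

The answer is the solution $x$ together with $f(x)$, or the statement that there is no solution. The partitions may be chosen by any rule, and all other computation is free, but the algorithm has no other access to $f$.

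Our main result, Theorem 4.5, is that every such algorithm needs $\Omega((n/\log n)^{3/2})$ cycles for some piecewise linear M-function on the unit cube. Theorem 3.3 shows that $O(n^{3/2}\log n)$ cycles suffice for every continuous M-function.

The usual treatment of two-sided bounds is to solve a sequence of one-sided problems. This was done by Pang [7] for Z-matrices, and by Bokanowski, Maroso and Zidani [1], who obtain a quadratic number of linear systems for the double obstacle problem. The quadratic bound carries over to M-functions. We know of no smaller published bound in the present model, and of no superlinear lower bound. A linear number of pivots is known for certain bounded quadratic programs [8], by ratio tests that depend on linearity.

Lower bounds against all pivoting rules have been proved for unique sink orientations by Schurr and Szabó [10], and were recently strengthened in [12, 13]. Those orientations are not required to come from M-functions. From [10] we borrow the idea of hiding the rest of a problem in a face, at the expense of a few coordinates.

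## 2. Definitions and preliminary results

The following class is due to Rheinboldt [9].

**Definition 2.1.** A mapping $f:B\to\mathbf R^n$ is an *M-function* if $f_i$ is nonincreasing in $x_j$ for $j\ne i$, and $f(x)\le f(y)$ implies $x\le y$.

In Sections 2 and 3, $f$ is a continuous M-function. The next two lemmas are standard (cf. [6, 9, 11]), and we include their short proofs.

**Lemma 2.2.** *If $f_i(x)\le f_i(y)$ for all $i$ with $x_i>y_i$, then $x\le y$.*

**Proof.** Let $z=\max(x,y)$. If $x_i>y_i$, then $f_i(z)\le f_i(x)\le f_i(y)$. Otherwise $z_i=y_i$, and again $f_i(z)\le f_i(y)$. Hence $z\le y$. ∎

In particular, (1)–(2) and (3) each have at most one solution.

**Lemma 2.3.** *Let $v\le y$ be points of $B$ that agree outside $J$, with $f_J(v)\le0\le f_J(y)$. Then $f_J(x)=0$ for some $x$ with $v\le x\le y$.*

**Proof.** Maximize $\sum x_i$ subject to $v\le x\le y$ and $f_J(x)\le0$. Suppose that $f_i(x)<0$ for some $i\in J$. Then $x_i<y_i$, since otherwise $f_i(x)\ge f_i(y)\ge0$. A small increase of $x_i$ preserves the constraints, a contradiction. ∎

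We shall also use two tail estimates, which follow from [4].

(H1) For a uniformly random $d$-subset of a finite set, the fraction lying in a given subset exceeds its mean by $1/4$ or more with probability at most $e^{-d/8}$. The same holds for falling short of the mean.

(H2) A sum of independent 0–1 variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3. The algorithm and the upper bound

The algorithm proceeds in stages. Stage $s$ starts with a set $U_s$ and a point $y\in B$ such that

$$y_i=b_i\quad(i\in U_s),\qquad f_i(y)\ge0\quad(i\notin U_s). \tag{4}$$

Initially $U_1=\{1,\dots,n\}$ and $y=b$. A set $I\supseteq U_s$ is *admissible* in stage $s$ if (3), with $U=U_s$ and $J=I\setminus U_s$, has a solution $x^I$ satisfying $x^I_i>a_i$ for all $i\in I$. For such a set let

$$N(I)=\{i\notin I: f_i(x^I)<0\}.$$

The set $U_s$ is admissible.

**Lemma 3.1.** *Let $I$ be admissible. Then $I\cup N$ is admissible for every $N\subseteq N(I)$. If $N(I)=\emptyset$, then $I$ contains every admissible set.*

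**Proof.** By (4) and Lemma 2.2, $x^I\le y$. Let $\bar y$ agree with $y$ on $I\cup N$ and with $a$ elsewhere. Lemma 2.3 applies to $x^I$, $\bar y$ and $J=(I\cup N)\setminus U_s$, and gives a solution $x\ge x^I$. If $x_i=a_i$ for some $i\in N$, then $0=f_i(x)\le f_i(x^I)<0$, which is impossible. This proves the first assertion.

If $N(I)=\emptyset$, then $x^I$ itself satisfies (4). It therefore dominates the solution belonging to any admissible set, and the second assertion follows. ∎

Let $S_s$ be the largest admissible set, let $y^s$ be its solution, and put

$$U_{s+1}=\{i\in U_s:f_i(y^s)\le0\}.$$

If $U_{s+1}=U_s$, then $y^s$ solves (1)–(2). Otherwise $y^s$ satisfies (4) for the next stage. The number $m$ of stages is thus at most $n+1$.

Running Tamir's algorithm afresh in each stage costs $O(n^2)$ cycles. The saving comes from the fact that one ordering of the indices serves for all stages.

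**Lemma 3.2.** *There is an ordering of the indices such that, in every stage and for every admissible $I$ with $N(I)\ne\emptyset$, the first index outside $I$ belongs to $N(I)$.*

**Proof.** We list the indices one at a time. Let $W$ be the set listed so far. If $W$ contains every $S_s$, append any new index. Otherwise let $s$ be the last stage with $S_s\not\subseteq W$.

If $U_s\not\subseteq W$, append an index of $U_s\setminus W$. If $U_s\subseteq W$, take a maximal subset $I'$ of $W$ that is admissible in stage $s$. By Lemma 3.1, $N(I')$ is nonempty and disjoint from $W$. Append one of its members.

Now let $I$ be admissible in stage $r$, with $N(I)\neq\emptyset$. Let $i$ be the first index outside $I$, and let $W\subseteq I$ be the set preceding it. Since $S_r\not\subseteq W$, the stage $s$ used to select $i$ satisfies $s\ge r$. Thus $U_s\subseteq U_r\subseteq I$, and $i$ was selected by the last rule.

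Let $v$ be the solution belonging to $I'$ in stage $s$. If $v_j>x_j^I$, then $j\in I'\setminus U_r$, and so $f_j(v)=0=f_j(x^I)$. Lemma 2.2 gives $v\le x^I$. Since $v_i=x^I_i=a_i$, we obtain $f_i(x^I)\le f_i(v)<0$. ∎

The ordering is unknown, and we learn it by a variant of the halving method (see [5]). Fix $\lambda\ge1$. Given a set $\Pi$ of orderings, call $i$ *favored at $I$* if it is the first index outside $I$ in at least $|\Pi|/(2\lambda)$ of them.

**Algorithm**

*Step 0.* Let $\Pi$ consist of all $n!$ orderings, and set $s=1$.

*Step 1.* Set $I_0=U_s$.

*Step 2.* Form $I_0\subset I_1\subset\dots\subset I_l$ by adding one favored index at a time, until none is favored. If $I_l$ is admissible, set $j=l$. Otherwise find by bisection a $j$ such that $I_j$ is admissible and $I_{j+1}$ is not. Obtain $N(I_j)$.

*Step 3.* If $N(I_j)\ne\emptyset$, delete from $\Pi$ each ordering whose first index outside $I_j$ is not in $N(I_j)$, replace $I_0$ by $I_j\cup N(I_j)$, and go to step 2. Otherwise $I_j=S_s$. Stop if $U_{s+1}=U_s$; if not, increase $s$ and go to step 1.

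**Theorem 3.3.** *For $n\ge2$ and any continuous M-function on $B$, the algorithm solves (1)–(2) in $O(\lambda n\log^2n+mn/\lambda)$ cycles. With $\lambda=\sqrt n/\ln n$ this is $O(n^{3/2}\log n)$.*

**Proof.** The set $I_0$ is always admissible, by Lemma 3.1, and $\Pi$ is never empty, by Lemma 3.2. A pass through step 2 costs one cycle if $j=l$, and $O(\log n)$ cycles otherwise. Exactly $m$ passes end a stage. The others are of three kinds.

(a) $j<l$. The favored index in $I_{j+1}\setminus I_j$ is not in $N(I_j)$, by Lemma 3.1. Hence at least a fraction $1/(2\lambda)$ of $\Pi$ is deleted.

(b) $j=l$ and $|N(I_j)|\le\lambda$. No index is favored, so at least half of $\Pi$ is deleted.

(c) $j=l$ and $|N(I_j)|>\lambda$. Then $I_0$ gains more than $\lambda$ members.

There are at most $2\lambda\ln n!$ passes of the first two kinds, and at most $mn/\lambda$ of the third. ∎

## 4. The lower bound

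Let $k$ be a sufficiently large even integer, and put

$$d=2\lceil48\ln k\rceil,\qquad w=512kd,\qquad Q=k^2/4.$$

The variables will be divided into two sides, each arranged in $k$ layers. To advance through a layer, an algorithm must avoid certain variables, and which ones depends on how far the other side has advanced. This forces it to explore a $k\times k$ grid almost cell by cell. The exploration uses up only $O(kd)$ of the $\Theta(k^2d)$ variables, so the construction can be repeated $k$ times.

We first reduce the question to one about sets.

**Definition 4.1.** Let the indices be divided into *sides* $V$ and $V'$. A mapping $A:[0,1]^n\to[0,1]^n$ is a *switching function* if the following hold.

(a) $A$ is piecewise linear, has Lipschitz constant at most $k+3$ in the maximum norm, and maps 0–1 vectors to 0–1 vectors.

(b) $A_i$ is nondecreasing in the variables on the side of $i$, and nonincreasing in the others.

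(c) For each $u$ there is an ordering of the indices such that, for every $i$, $A_i(v)=A_i(u)$ whenever $v$ agrees with $u$ on the indices preceding $i$.

We identify sets with their indicator vectors. A *test* of $I$ returns $A(I)$ if $I\subseteq A(I)$, and *fails* otherwise. The set $I$ is *fixed* if $I=A(I)$.

**Lemma 4.2.** *To each switching function there corresponds a continuous piecewise linear M-function, on a box depending only on $V$, $V'$ and $k$, such that every cycle can be answered from at most one test, and the support of the solution of (1)–(2) is a fixed set.*

**Proof.** Put $\sigma_i=1$ on $V$ and $\sigma_i=-1$ on $V'$. Let $\kappa=2k+6$ and $\varepsilon=1/(2n\kappa^n)$, and take the box

$$0\le\sigma_ix_i\le1+2^i/\varepsilon,\qquad i=1,\dots,n.$$

We call the nonzero bound of each variable its *far* bound. Let $[\,\cdot\,]$ denote projection onto $[-1,1]$, and define

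$$u_i(x)=\sigma_i[x_i],\qquad g_i(x)=\sigma_i\bigl(2A_i(u(x))-1\bigr),\qquad h(x)=\varepsilon\sum_j(x_j-[x_j]),$$

$$G_i(x)=[g_i(x)+h(x)],\qquad f(x)=x-G(x).$$

By (b), $g$ and $G$ are isotone. Hence $f_i$ is nonincreasing in $x_j$ for $j\neq i$.

Suppose $f(x)\le f(y)$. Put $z=\min(x,y)$, $v=x-z$ and $\Delta=\max_i v_i$, and use the ordering that (c) assigns to $u(x)$. Then

$$v_i\le G_i(x)-G_i(z)\le g_i(x)-g_i(z)+\varepsilon n\Delta\le\kappa\max_{j\text{ before }i}v_j+\varepsilon n\Delta,$$

where an empty maximum is zero. For the last inequality, note that $g_i(x)$ is unchanged when the coordinates not preceding $i$ are replaced by those of $z$. By induction,

$$\Delta\le\varepsilon n\Delta(1+\kappa+\dots+\kappa^{n-1})\le\Delta/2.$$

Thus $x\le y$, and $f$ is an M-function.

Any solution of (3) has $|x_i|\le1$ for $i\in J$. Suppose first that the partition places some variable at its far bound. At all candidate solutions, $h$ then equals one and the same nonempty signed sum of distinct powers $2^i$. So $|h|\ge2$, and every $G_i$ equals the sign of $h$. The answer to the cycle does not depend on $A$.

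Otherwise $h=0$, and (3) becomes

$$u_i=2A_i(u)-1\quad(i\in J),\qquad u_i=0\quad(i\notin J),\qquad u\in[0,1]^n.$$

If a solution had a fractional coordinate, let $i$ be the first one in the ordering for $u$. By (a) and (c), $A_i(u)\in\{0,1\}$, so $u_i=\pm1$, a contradiction. Hence $u$ and $A(u)$ are 0–1 vectors, and $u$ is the indicator of $J$. The system is therefore solvable exactly when $J\subseteq A(J)$, and then $J$ and $A(J)$ determine $x$ and $f(x)$.

Finally, (1)–(2) has a solution by Section 3. None of its coordinates is at a far bound, since $\sigma_if_i>0$ there. Its support $J$ thus satisfies $J\subseteq A(J)$. For $i\notin J$, (1)–(2) require $\sigma_if_i=1-2A_i\ge0$. Hence $J=A(J)$. ∎

We now define a random switching function of *depth* $r$. At depth 0 take $A=0$. For $r\ge1$, assume that each side has at least $4kw+2kd(r-1)$ indices. We describe the side $V$. The side $V'$ is treated independently in the same way, and its objects carry primes.

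Form, in a fixed manner, *layers* $1,\dots,k-1$ of $w$ pairs of indices each, and a layer $k$ of $kw$ pairs. The remaining indices form layer $k+1$. In each layer $t\le k$, make the following independent choices.

* A fair coin assigns one member of each pair to the *core* $H_t$ and the other to the *shell*.
* Choose uniformly $k+1$ sets of $d$ pairs each. The core members of the first set form the *key* $T_t$. The shell members of the other sets form the *traps* $D_{t,1},\dots,D_{t,k}$.

We call these choices, on both sides, the *outer data*. An index is *terminal* if it lies in a trap of layer $k$. It is *ordinary* if it is neither terminal nor in a key. At most $2kd$ indices of each side are not ordinary. Given the outer data, draw a function $\tilde A$ of depth $r-1$ on the ordinary indices.

Write $\vee$ and $\wedge$ for maximum and minimum. Let $\mu_\theta(X)$ be the $(\theta|X|)$-th largest of the numbers $u_j$, $j\in X$. When $u$ is a set, $\mu_\theta(X)=1$ means that it contains at least a fraction $\theta$ of $X$. Let $\rho_j(\xi)$ be the projection of $(k+3)\xi-j$ onto $[0,1]$. Put $E_0=P_0=1$ and, for $1\le t\le k$,

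$$
\begin{aligned}
E_t&=\rho_t\Bigl(\min_{s\le t}\mu_{1/2}(T_s)\Bigr),\\
P_t&=\rho_t\Bigl(\min_{s\le t}\{\mu_{1/2}(T_s)\vee\mu_{1/4}(H_s)\}\Bigr),\\
C&=\rho_{k+1}\Bigl(\min_{s\le k}\{\mu_1(T_s)\vee(\mu_{1/2}(T_s)\wedge\mu_{3/4}(H_s))\}\Bigr),\\
F&=\rho_{k+2}\Bigl(\min_{s\le k}\mu_1(T_s)\Bigr).
\end{aligned}\tag{5}
$$

These quantities depend only on core variables, and $P_t\ge E_t$. The arguments of the $\rho_j$ are nonincreasing along each of the sequences

$$E_0,\dots,E_k,C,F\qquad\text{and}\qquad P_0,\dots,P_k. \tag{6}$$

Consequently, *in either sequence a positive term is preceded only by ones*.

For $i\in V$ in layer $t$, let $X_i$ be the minimum of $P_{t-1}$ and of the numbers $1-P'_\tau$ for which $i\in D_{t,\tau}$. Define

$$
A_i=\begin{cases}
E_{t-1}\vee\bigl((1-C')\wedge X_i\bigr), & i\in T_t,\\
(1-C')\wedge X_i, & i\text{ terminal},\\
\bigl((1-C')\wedge(X_i\vee P_k)\bigr)\vee\bigl(E_k\wedge(1-F')\bigr)\vee\bigl(F\wedge\tilde A_i\bigr), & i\text{ ordinary}.
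\end{cases}\tag{7}
$$

On $V'$, interchange primed and unprimed symbols.

**Lemma 4.3.** *The mapping $A$ is a switching function.*

**Proof.** We use induction on the depth. Properties (a) and (b) follow directly from (5) and (7).

For (c), fix $u$ and read its coordinates one at a time. Call a quantity *known* if it is constant on the vectors that agree with $u$ in the coordinates already read. We may read $i$ once $A_i$ is known, and must show that all indices can be read.

On each side read $T_1,T_2,\dots$, continuing with $T_t$ as long as $E_{t-1}=1$. This is allowed because then $A_i=1$ on $T_t$. Either all keys of the side are read, or some $E_t<1$ is found, and the later terms of the first sequence in (6) are known to vanish. Thus all $E_t$, $E'_t$, $F$ and $F'$ become known.

*Case 1: $F=F'=0$.* For ordinary indices, the last two terms of (7) are known. If $E_k<1$, then $C=0$ is known. If $E_k=1$, then $A_i=1$ for all ordinary $i\in V$. We read these, after which all cores of $V$ have been read and $C$ is known. In the same way $C'$ becomes known.

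For $i\in H_t$ we have $X_i=P_{t-1}\ge P_k$. Hence $A_i$ is known as soon as $H_1,\dots,H_{t-1}$ have been read. Read the cores in this order on both sides. All quantities (5) are now known, and the remaining indices can be read.

*Case 2: $F>0$* (the case $F'>0$ is symmetric). Then $E_k=C=1$ is known, and the keys of $V$ have been read. On $T'_t$ we have $A_i=E'_{t-1}$, so the keys of $V'$ can be read too.

If $F'=0$, the ordinary indices of $V$ have $A_i=1$, and we read them. If $F'>0$, then $C'=1$ is known. In either event, for each unread ordinary index, the first term of (7) vanishes and $A_i$ is known whenever $\tilde A_i$ is. Read these indices in the ordering supplied by $\tilde A$. All cores have now been read, and we finish with the terminal indices. ∎

For a set $I$, let $p$ be the number of ones among $P_1,\dots,P_k$, and define $p'$ likewise. We record three consequences of (7). Each holds also with the sides interchanged.

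**(R1)** If $I$ meets a trap $D_{t,\tau}$ with $\tau\le p'$, and either $p<k$ or $t=k$, then the test of $I$ fails.

Indeed, $X_i=0$ on that trap. If $t=k$, its members are terminal. If $p<k$, then $P_k=E_k=F=0$.

**(R2)** If $(p,p')\ne(k,k)$, then $A(I)\cap V$ is

* the union of layers $1,\dots,p+1$, less their traps $D_{t,\tau}$ with $\tau\le p'$, when $C'=0$ and $p<k$;
* all of $V$, less the traps $D_{k,\tau}$ with $\tau\le p'$, when $C'=0$ and $p=k$;
* the union of the keys $T_t$ with $t\le p+1$ and $E_{t-1}=1$, when $C'=1$ (which forces $p'=k$).

To see this, note that the last two terms for an ordinary index may be dropped. If either equals 1, then $p=k$, hence $p'<k$ and $C'=0$, and the first term equals 1 as well.

**(R3)** If $I$ omits a member of some key on either side, then $A(I)$ does not depend on $\tilde A$. Otherwise $A(I)$ consists of all keys together with $\tilde A(\tilde I)$, where $\tilde I$ is the ordinary part of $I$.

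A fixed set contains every key $T_t$ and $T_t'$, by induction on $t$. It therefore has $p=p'=k$, and by (R3) its ordinary part is fixed for $\tilde A$.

**Lemma 4.4.** *Consider a deterministic method making $Q$ tests. With probability at least $1-2k^{-2}$ over the outer data, the answers are the same for all $\tilde A$, and no tested set is fixed.*

**Proof.** We run the method against a simulator that does not use $\tilde A$. The simulator maintains a downward closed set $\Lambda\subseteq\{0,\dots,k\}^2$ of *cells*, initially empty. The trap $D_{t,\tau}$ is *exposed* when $(t-1,\tau)\in\Lambda$, and the key $T_t$ is exposed when $(t-1,k)\in\Lambda$. For $V'$ the two coordinates are interchanged.

Given $I$, the simulator computes $p,p',C,C'$ from (5), with one change. For each layer $s$ whose key is unexposed, it replaces the expression in braces by $\mu_{1/4}(H_s)$ in $P_t$, and by $\mu_{3/4}(H_s)$ in $C$, and likewise on $V'$. Using these values, it acts as follows.

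1. It *rejects* $I$, reporting failure, if there is an unexposed trap $D_{t,\tau}$ such that $\tau\le p'$, either $p<k$ or $t=k$, and $I$ contains at least $1/16$ of the shell of layer $t$. It applies the same rule to $V'$.
2. If $I$ is not rejected, it adds to $\Lambda$ all cells $\le(p,p')$. If $(p,p')=(k,k)$, it aborts. Otherwise it answers according to (R2), which now involves only exposed keys and traps.

*Accuracy of the simulator.* Condition on the cores. Each tested set, and the decision as to what to expose next, depend only on the objects already exposed. Thus, when $I$ is submitted, every unexposed key or trap is still a uniform $d$-subset of its core or shell.

Let $\theta$ be the fraction of $H_s$ lying in $I$. For an unexposed key $T_s$, the replacement changes a value only in one of these events:

* $\theta<1/4$, and $I$ contains at least half of $T_s$;
* $1/4\le\theta<3/4$, and $I$ contains $T_s$;
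* $\theta\ge3/4$, and $I$ contains less than half of $T_s$.

By (H1), the applicable event has probability at most $e^{-d/8}$. Also, a set containing $1/16$ of a shell misses a given unexposed trap in that shell with probability at most $(15/16)^d\le e^{-d/16}\le k^{-6}$.

There are $2k(k+1)$ keys and traps. The probability that any of these events occurs during the run is therefore at most $2k(k+1)Qk^{-6}\le k^{-2}$. If none occurs, the computed $p,p',C,C'$ are correct, and by (R1) and (R2) so are all answers given, whatever $\tilde A$ may be.

*Few layers are broken.* Call a layer $t\le k$ *broken* if some set tested in the simulated run contains at least $1/4$ of its core but less than $1/16$ of its shell.

Now condition instead on the sets of pairs chosen for the keys and traps, so that the coins remain independent. The sequence of tested sets is determined by the coins of these at most $2k(k+1)d$ pairs, together with a record giving, for each test, either its rejection or the values $p,p',C,C'$. It therefore belongs to a list, independent of the coins, of at most

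$$2^{2k(k+1)d}\bigl(1+4(k+1)^2\bigr)^Q\le e^{2k^2d}$$

sequences.

Fix a sequence from the list, and a layer of $M$ pairs. A set can break this layer only if it has at least $M/4$ members there. The number of its shell members is then a sum of independent 0–1 variables with mean at least $M/8$. By (H2), the sequence breaks the layer with probability at most $Qe^{-M/64}$. This is at most $e^{-7kd}$ for every layer, and at most $e^{-7k^2d}$ for layer $k$. Different layers are independent.

Summing over the list, the probability that on some side either layer $k$ or at least $k/2$ layers are broken is at most

$$2e^{2k^2d}\bigl(e^{-7k^2d}+2^ke^{-7k^2d/2}\bigr)\le k^{-2}.$$

*The simulator does not abort.* Suppose that on each side more than $k/2$ layers, including layer $k$, remain unbroken throughout the run. Call a cell $(t,t')\in\{1,\dots,k\}^2$ *good* if layer $t$ of $V$ and layer $t'$ of $V'$ are both unbroken. There are more than $Q$ good cells. We claim that each test adds at most one of them to $\Lambda$.

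Consider a test that is not rejected, and let $(t,t')$ be the greatest good cell $\le(p,p')$. If there is none, there is nothing to prove. We show that $(t-1,p')$ was already in $\Lambda$. This is clear if $T_t$ was exposed. Otherwise, since $t\le p$, the set $I$ contains $1/4$ of $H_t$, and hence $1/16$ of the shell. Moreover $p<k$ or $t=k$, because layer $k$ is unbroken. As $I$ was not rejected, $D_{t,p'}$ must have been exposed, as required.

By symmetry, $(p,t'-1)$ was already in $\Lambda$. Thus $(t,t')$ is the only good cell that can be new, which proves the claim.

It follows that $(k,k)$ does not enter $\Lambda$ within $Q$ tests. Outside the two exceptional events, then, the real and simulated runs coincide, and each test either fails or has $(p,p')\ne(k,k)$. No tested set is fixed. ∎

**Theorem 4.5.** *There is a constant $c>0$ such that the following holds for all large $n$. For every deterministic or randomized algorithm that accesses $f$ only through at most $c(n/\log n)^{3/2}$ cycles (3), there is a continuous piecewise linear M-function on $[0,1]^n$ for which the algorithm solves (1)–(2) with probability less than $1/2$.*

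**Proof.** We first show that, at depth $r$, a deterministic method tests a fixed set within $rQ$ tests with probability at most $2rk^{-2}$. This is trivial for $r=0$.

For $r\ge1$, fix outer data satisfying the conclusion of Lemma 4.4. The first $Q$ tests include no fixed set, and their answers do not depend on $\tilde A$. By (R3), each remaining test can be answered with at most one test of $\tilde A$, and a test of a fixed set of $A$ yields a test of a fixed set of $\tilde A$. By induction, the conditional probability of success is at most $2(r-1)k^{-2}$. The exceptional outer data add at most $2k^{-2}$.

Now take the largest even $k$ with $10kw\le n$, so that $k=\Theta(\sqrt{n/\log n})$. Divide the indices into two sides of size at least $5kw$. This permits depth $k$, since $2k^2d\le kw$. Form $f$ by Lemma 4.2, and map its box onto the unit cube by increasing affine changes of the variables.

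A deterministic algorithm that uses fewer than $kQ=k^3/4$ cycles gives a method with at most $kQ$ tests, the last being applied to the support of its output in the original coordinates. It therefore solves (1)–(2) with probability at most $2/k$. Averaging over the random choices of a randomized algorithm gives the same bound. Hence, for some $f$, its probability of success is at most $2/k<1/2$. ∎

## 5. Applications and scope of the bounds

In the nonlinear Leontief system of [11], $f_i(x)$ is the net output of item $i$ less its demand. If industry $i$ has capacity $b_i$, net output is defined only for $0\le x\le b$. Conditions (1)–(2) then say that a shortage occurs only at full capacity, and a surplus only in an idle industry. A cycle corresponds to a trial plan, in which some industries are idle, some work at capacity, and the others meet demand exactly if they can.

For continuous M-functions, the worst-case number of trial plans rises from at most linear without capacities to $n^{3/2+o(1)}$ with them. If $f_i(b)>0$ for all but $r$ industries, there are at most $r+2$ stages. Theorem 3.3, with $\lambda=\max(1,\sqrt r/\ln n)$, then gives $O(n\sqrt r\log n+n\log^2n)$ trial plans.

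Both bounds concern the number of systems (3). The algorithm of Section 3 keeps an exponentially large set of orderings, and we do not know whether its bound can be attained with polynomial work between cycles. The lower bound does not apply to methods that use solutions outside the box, or that evaluate $f$ at arbitrary points. Indeed, by Definition 4.1(c), $n$ iterations of $u\mapsto A(u)$ would find the fixed set of our examples. Within the model, a factor of $(\log n)^{5/2}$ separates the two bounds.
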